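# The Complexity of Recognizing Integrality When There Are Few Integral Vertices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $A$ be an $m\times n$ $0$–$1$ matrix, let $Q(A)=\{x \mid Ax\ge \mathbf 1,\ x\ge \mathbf 0\}$, and let $N$ be $m+n$ plus the number of integral vertices of $Q(A)$. Ding, Feng, and Zang proved that deciding whether $Q(A)$ is integral is co-*NP*-complete. We show that

(1) integrality of $Q(A)$ can be decided in time $N^{O(\log N)}$, and in time polynomial in $N$ when the row sums of $A$ are bounded;

(2) if $A$ is minimally nonideal and is not a degenerate projective plane, then the rows of $A$ and the integral vertices of $Q(A)$ together number at least $2^{n^{1/4}/3}$; and

(3) for general systems, box-total dual integrality is hard to recognize even when there is only one vertex: it is co-*NP*-complete for pointed cones given by both a totally dual integral system and their extreme rays.

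The last result answers a question of Chervet, Grappe, and Robert.

**Key words:** covering polyhedron, ideal clutter, blocker, quasi-polynomial time, box-total dual integrality.

## 1 Introduction

One way to check that a linear programming (LP) relaxation is exact is to list its integral vertices and then ask whether the polyhedron has any others. The first step can be slow simply because the list is long. This paper studies how much difficulty lies in the second.

Throughout, $A$ is an $m\times n$ $0$–$1$ matrix with no zero row, $Q(A)=\{x \mid Ax\ge \mathbf 1,\ x\ge \mathbf 0\}$, and $\log$ has base two. We call $A$ *ideal* if all vertices of $Q(A)$ are integral. A rational system $Mx\ge b$ is *totally dual integral* (TDI) if the dual of $\min\{w^Tx \mid Mx\ge b\}$ has an integral optimal solution whenever $w$ is integral and the minimum is finite. It is *box-TDI* if it remains TDI when arbitrary rational bounds on the variables are added. A polyhedron is *box-TDI* if some box-TDI system defines it.

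Ding, Feng, and Zang [11] proved that it is co-*NP*-complete to decide whether $A$ is ideal, even when each column has exactly two 1's. They proved the same for the TDI and box-TDI properties of the system defining $Q(A)$. Their reduction attaches a gadget to each of $t$ vertex pairs of a graph, and the resulting polyhedron has at least $4^t$ integral vertices. So the theorem leaves the following question open. Put
$$N=m+n+(\text{the number of integral vertices of } Q(A)).$$

**Problem 1.1** *Is it still hard to decide whether $A$ is ideal if the integral vertices of $Q(A)$ are part of the input, or if time is measured in terms of $N$?*

The algorithm of Fredman and Khachiyan [15] lists the integral vertices in time quasi-polynomial in $N$. It therefore lists all vertices when $A$ is known to be ideal; for totally unimodular $A$, polynomial time suffices [14]. But it does not tell us whether fractional vertices exist. For general polyhedra, deciding whether a given list of vertices is complete is co-*NP*-complete [16]. Our main result is the following.

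**Theorem 1.2** *Given $A$, one can decide in time $N^{O(\log N)}$ whether $A$ is ideal, and find a fractional vertex of $Q(A)$ if it is not. For each fixed $c$, this can be done in time polynomial in $N$ for matrices with at most $c$ 1's in each row.*

Hence, once the integral vertices are supplied, the problem is not co-*NP*-hard unless every problem in *NP* can be solved in quasi-polynomial time.

Our other results need some terminology; see Cornuéjols [8]. A *clutter* on a finite set $V$ of *elements* is a family of subsets of $V$, called *members*, none of which contains another. We identify $A$ with the clutter of its minimal row supports. A *cover* is a set that meets every member, and the *covering number* is the smallest size of a cover. The minimal covers of a clutter $\mathcal C$ form its *blocker* $b(\mathcal C)$. Their incidence vectors are exactly the integral vertices of $Q(\mathcal C)$.

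For disjoint $I,J\subseteq V$, the *minor* $\mathcal C\backslash I/J$ is the clutter on $V-(I\cup J)$ formed by the minimal sets in $\{X-J \mid X\in\mathcal C,\ X\cap I=\emptyset\}$. A clutter is *minimally nonideal* (mni) if it is not ideal but all its proper minors are. Examples are the edge sets of odd cycles and the *deltas*, or degenerate projective planes, whose members are $\{1,\dots,p\},\{0,1\},\dots,\{0,p\}$ for some $p\ge2$.

We derive Theorem 1.2 from an algorithm that does not use the vertices at all.

**Theorem 1.3** *Given $A$ and a positive integer $k$, in time $m^{2k}\cdot\mathrm{poly}(m,n,k)$ one can either find a fractional vertex of $Q(A)$ or conclude that $A$ has no mni minor with covering number at most $k$.*

The closest earlier results concern $k=2$. Abdi, Cornuéjols, and Pashkovich [4] find a delta minor in polynomial time. Abdi, Cornuéjols, and Lee [3] do the same for a class of minors that includes all mni clutters with covering number two, and we borrow from them the idea of guessing a few members that span the minor. Even when run on both a clutter and its blocker, these algorithms do not decide idealness. Some mni clutters have neither a member nor a cover of size two, such as the Fano plane and the infinite family of Wang [21], and no classification of mni clutters is known. Theorem 1.3 needs no classification. We also show that, under the exponential time hypothesis, its exponent is optimal up to a constant factor. For a lower bound in an oracle model, see [2].

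Having few vertices also restricts the size of the obstructions.

**Theorem 1.4** *If $\mathcal M$ is an mni clutter on $n$ elements and is not a delta, then $|\mathcal M|+|b(\mathcal M)|\ge 2^{n^{1/4}/3}$.*

Problem 1.1 can be posed for the two dual properties as well. For covering systems we obtain only a conditional answer, and only for TDI. A clutter is *intersecting* if every two members meet but no element lies in all members. The clutter of a TDI covering system has no intersecting minor, and such minors can be detected in polynomial time [3]. The $\tau=2$ conjecture of Cornuéjols, Guenin, and Margot [9], in the form given in [3], asserts that every ideal clutter without an intersecting minor gives a TDI system. If this conjecture is true, then by Theorem 1.2 TDI covering systems can also be recognized in time $N^{O(\log N)}$.

For general systems, Pap [19] showed that recognizing TDI systems is co-*NP*-complete already for cones. Recognizing box-TDI polyhedra is co-*NP*-complete [5]. Chervet, Grappe, and Robert [6, Open Problem 2] asked for the complexity of recognizing box-integer cones, which by [6] are the same as box-TDI cones. The simplicial case was recently shown to be polynomial [22]. We settle the general case.

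**Theorem 1.5** *Let $A$ be a $0$–$1$ matrix with at most three 1's in each row. It is co-NP-complete to decide whether the cone $\{x \mid Ax\ge\mathbf 0\}$ is box-TDI, even if the system $Ax\ge\mathbf 0$ is TDI, the cone is pointed, and its extreme rays are part of the input.*

We do not know whether the time in Theorem 1.2 can be made polynomial in $N$ for all $A$, nor how hard it is to recognize box-TDI covering systems in terms of $N$.

Section 2 characterizes ideal clutters by an explicit family of objective functions. Section 3 deduces Theorems 1.3 and 1.2. Theorem 1.4 is proved in Section 4, and Theorem 1.5 in Section 5.

## 2 Characterization

Write $\chi^X$ for the incidence vector of a set $X$, and $w(X)$ for $\sum_{a\in X}w_a$. Let $\mathcal C$ be a clutter on $V$. Choose members $X_1,\dots,X_k,Y_1,\dots,Y_k$, with repetition allowed, and put
$$f=\chi^{X_1}+\dots+\chi^{X_k},\qquad g=\chi^{Y_1}+\dots+\chi^{Y_k}.$$
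Suppose that $u,v$ are distinct elements of $X_1$ with $f_u>g_u$. Define
$$w_u=f_u-1,\qquad w_v=f_v,\qquad w_a=\max\{f_a,g_a\}\ \text{ for } a\ne u,v. \tag{2.1}$$
A vector $w$ obtained in this way is a *test weight of order $k$*. It is nonnegative and integral. We call it *deficient* if $\min\{w^Tx \mid x\in Q(\mathcal C)\}<k$.

**Theorem 2.1** *Let $\mathcal C$ be a clutter.*

*(i) If $w$ is a test weight of order $k$, then $w(K)\ge k$ for every cover $K$.*

*(ii) If $\mathcal C$ has an mni minor with covering number $k$, then it has a deficient test weight of order $k$.*

*Consequently, $\mathcal C$ is ideal if and only if it has no deficient test weight.*

We use the following standard facts [8]. First, $b(b(\mathcal C))=\mathcal C$ and $b(\mathcal C\backslash I/J)=b(\mathcal C)\backslash J/I$. In particular, taking a minor increases neither the number of members nor the number of minimal covers. Second, a clutter is ideal if and only if its blocker is ideal (Lehman [17]), so the blocker of an mni clutter is mni. Third, each delta is its own blocker. We also need Lehman's structure theorem.

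**Theorem 2.2** (Lehman [18]; see also [8, 20]) *Let $\mathcal M$ be an mni clutter on $n$ elements that is not a delta. Let $r$ be the smallest size of a member, let $s$ be the covering number, and put $d=rs-n$. Then $1\le d<\min\{r,s\}$, and there are exactly $n$ members of size $r$ and exactly $n$ covers of size $s$. They can be labelled $C_1,\dots,C_n$ and $B_1,\dots,B_n$ so that*

*(a) each element lies in exactly $r$ of the sets $C_i$ and exactly $s$ of the sets $B_i$;*

*(b) for any elements $a$ and $a'$, the number of indices $i$ with $a\in C_i$ and $a'\in B_i$ is $d+1$ if $a=a'$, and is $1$ otherwise.*

The next lemma extracts what we need, in a form that includes the deltas.

**Lemma 2.3** *Let $\mathcal M$ be an mni clutter with covering number $k$. Then there exist members $X_1,\dots,X_k,Y_1,\dots,Y_k$, distinct elements $u,v\in X_1$, an integer $d\ge1$, and a strictly positive vector $x^*\in Q(\mathcal M)$ such that*
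$$\sum_{j=1}^k\chi^{X_j}=\mathbf 1+d\chi^{\{u\}},\qquad \sum_{j=1}^k\chi^{Y_j}=\mathbf 1+d\chi^{\{v\}},\qquad x^*(X_j)=1\ \text{ for all } j.$$

**Proof.** If $\mathcal M$ is the delta on $\{0,1,\dots,p\}$, then $k=2$. Take $X_1=Y_1=\{1,\dots,p\}$, $X_2=\{0,1\}$, $Y_2=\{0,2\}$, $u=1$, $v=2$, and $d=1$. Put $x^*_0=1-1/p$ and $x^*_i=1/p$ for $i\ge1$.

Otherwise Theorem 2.2 applies, with $s=k$. Put $x^*=\frac1r\mathbf 1$ and choose any element $u$. Let $X_1,\dots,X_k$ be the sets $C_i$ for which $u\in B_i$. By (a) there are $k$ of them, and by (b) their incidence vectors sum to $\mathbf 1+d\chi^{\{u\}}$. Number them so that $u\in X_1$. Since $r\ge2$, we can choose $v\in X_1-\{u\}$. Let $Y_1,\dots,Y_k$ be the sets $C_i$ for which $v\in B_i$, and apply (a) and (b) again. ∎

**Proof of Theorem 2.1.** (i) Let $K$ be a cover. It meets every $X_j$ and every $Y_j$, so $f(K)\ge k$ and $g(K)\ge k$. There are three cases.

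- If $u\notin K$, then $w\ge f$ on $K$.
- If $u\in K$ and $v\notin K$, then $w\ge g$ on $K$, because $w_u=f_u-1\ge g_u$.
- If $u,v\in K$, then $|K\cap X_1|\ge2$. So $f(K)\ge k+1$, while $w(K)\ge f(K)-1$.

In each case $w(K)\ge k$.

(ii) Let $\mathcal M=\mathcal C\backslash I/J$ be an mni minor with covering number $k$ and ground set $U$. Take the objects given by Lemma 2.3. Each member $X$ of $\mathcal M$ equals $\hat X-J$ for some member $\hat X$ of $\mathcal C$ disjoint from $I$. Form $f$ from $\hat X_1,\dots,\hat X_k$ and $g$ from $\hat Y_1,\dots,\hat Y_k$. Then $u,v\in\hat X_1$ and $f_u=d+1>1=g_u$, so (2.1) defines a test weight $w$ of order $k$. Both $f$ and $g$ vanish on $I$, and they agree on $U-\{u,v\}$. Hence

(1) $w$ vanishes on $I$ and agrees with $f-\chi^{\{u\}}$ on $U$.

Extend $x^*$ to a vector $\bar x$ on $V$ by giving it the value $1$ on $I$ and $0$ on $J$. If a member $Z$ of $\mathcal C$ avoids $I$, then $Z-J$ contains a member of $\mathcal M$. Therefore

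(2) $\bar x\in Q(\mathcal C)$.

By (1),
$$w^T\bar x=\sum_{j=1}^k x^*(X_j)-x^*_u=k-x_u^*<k.$$
So $w$ is deficient, by (2).

Finally, (i) shows that an ideal clutter has no deficient test weight. A nonideal clutter has an mni minor, and so has a deficient test weight by (ii). ∎

A test weight is built without knowing $I$ or $J$. It vanishes on $I$ automatically, and its values on $J$ do not affect $w^T\bar x$. This is what spares the algorithm a search over minors.

## 3 Complexity

**Proof of Theorem 1.3.** Discard repeated rows and rows whose support is not minimal. There are at most $km^{2k}n^2$ ways to form a test weight of order at most $k$. For each resulting $w$, find a vertex of $Q(A)$ that minimizes $w^Tx$, which takes polynomial time. If $w$ is deficient, this vertex is fractional by Theorem 2.1(i). If no such $w$ is deficient, then by Theorem 2.1(ii) there is no mni minor with covering number at most $k$. ∎

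To bound $k$ we use a counting argument that also underlies the algorithm in [15].

**Lemma 3.1** *Let $\mathcal M$ be an mni clutter, let $r$ be the smallest size of a member, and let $s$ be the covering number. Then $\min\{r,s\}\le\log(|\mathcal M|+|b(\mathcal M)|)$.*

**Proof.** Choose a subset $R$ of the ground set uniformly at random. If $R$ contains no member, then its complement is a cover and so contains a minimal cover. Thus $1\le|\mathcal M|\,2^{-r}+|b(\mathcal M)|\,2^{-s}$. ∎

**Proof of Theorem 1.2.** Let $\mathcal C$ be the clutter of $A$. By the theorem of Fredman and Khachiyan [15], we can compute $\mathcal B=b(\mathcal C)$, and with it $N$, in time $N^{O(\log N)}$. Put $k=\lfloor\log N\rfloor$.

(1) If $\mathcal C$ is not ideal, then $\mathcal C$ or $\mathcal B$ has an mni minor with covering number at most $k$.

Indeed, let $\mathcal M$ be an mni minor of $\mathcal C$, with $r$ and $s$ as in Lemma 3.1. Then $b(\mathcal M)$ is an mni minor of $\mathcal B$, and its covering number is $r$. Since $|\mathcal M|+|b(\mathcal M)|\le N$, the lemma gives $\min\{r,s\}\le k$. This proves (1).

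Run the algorithm of Theorem 1.3 on both $\mathcal C$ and $\mathcal B$. This takes time $N^{2\log N+O(1)}$. If neither run finds a fractional vertex, then $\mathcal C$ is ideal by (1). If the run on $\mathcal C$ finds one, we are done. It remains to show that

(2) a fractional vertex $z$ of $Q(\mathcal B)$ yields a fractional vertex of $Q(\mathcal C)$ in polynomial time.

Let $P=\mathrm{conv}\{\chi^X \mid X\in\mathcal C\}+\mathbb R^n_+$. Then $P\subseteq Q(\mathcal B)$. So $z\notin P$, for otherwise $z$ would be a vertex of $P$ and hence integral. By LP duality,
$$\min\{z^Tx \mid x\in Q(\mathcal C)\}=\max\Big\{\sum_{X\in\mathcal C}y_X \;\Big|\; \sum_{X\in\mathcal C}y_X\chi^X\le z,\ y\ge\mathbf 0\Big\}<1.$$
On the other hand, $z(K)\ge1$ for every $K\in\mathcal B$. So any vertex attaining the minimum is fractional, which proves (2).

Now suppose that each row of $A$ has at most $c$ 1's, where $c$ is fixed. Then $\mathcal B$ can be computed in time polynomial in $N$, by Eiter and Gottlob [13]. Every mni minor $\mathcal M$ of $\mathcal C$ has a member of size at most $c$, so $b(\mathcal M)$ has covering number at most $c$. It therefore suffices to run the algorithm of Theorem 1.3 on $\mathcal B$ with $k=c$, and to apply (2). ∎

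The gadget of Ding, Feng, and Zang shows that the exponent in Theorem 1.3 has the right order.

**Theorem 3.2** *Unless the exponential time hypothesis fails, the task in Theorem 1.3 cannot be performed in time $\varphi(k)(m+n)^{o(k)}$ for any computable function $\varphi$, even for matrices with exactly two 1's in each column.*

**Proof.** Let $H$ be a graph whose vertex set is partitioned into classes $V_1,\dots,V_q$, where $q\ge2$. Under the hypothesis, one cannot decide in time $\varphi(q)|V(H)|^{o(q)}$ whether $H$ has a clique with one vertex in each class [10, Chapter 14]. We may assume that every class contains an isolated vertex.

Construct a graph $G$ as follows. Start with the vertices of $H$, with none of its edges, and with new vertices $a_0,\dots,a_q$. Join each vertex of $V_i$ to $a_{i-1}$ and $a_i$, and add the edge $a_0a_q$. Call two vertices of $H$ a *bad pair* if they lie in different classes and are nonadjacent in $H$. For each bad pair, add two *twins*, each adjacent to exactly the two vertices of the pair. Let $A$ be the vertex-edge incidence matrix of $G$. By [11, Theorem 2.4], $A$ is ideal if and only if $G-V(D)$ has an isolated vertex for every odd cycle $D$.

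An odd cycle $D$ through a bad pair misses one of its two twins, and that twin is isolated in $G-V(D)$. An odd cycle through no bad pair avoids all twins. Since $G-a_0a_q$ is bipartite, such a cycle has the form $a_0v_1a_1\cdots v_qa_qa_0$, where $v_i\in V_i$ and the vertices $v_i$ form a clique of $H$. So $A$ is ideal if $H$ has no clique of the required kind.

Conversely, let $D$ be the cycle of this form given by such a clique. Each twin has a neighbor outside $D$, and each vertex of $H$ is adjacent to a twin. So $G-V(D)$ has no isolated vertex. Let $I$ be its edge set, and let $J$ consist of all other edges outside $D$. The minor $A\backslash I/J$ is the clutter of a cycle of length $2q+1$, which is mni with covering number $q+1$.

Hence an algorithm for the task in Theorem 1.3, run with $k=q+1$, returns a fractional vertex if and only if the clique exists. ∎

## 4 Excluded minors

We deduce Theorem 1.4 from a bound that is exponential in $n$ when the smallest size of a member is fixed.

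**Theorem 4.1** *Let $\mathcal M$ be an mni clutter on $n$ elements that is not a delta, and let $r$ be the smallest size of a member. Then $|b(\mathcal M)|\ge\exp\big(n/(81r^3)\big)$.*

The last step of the proof uses the principle that a $0$–$1$ polytope containing a large neighborhood of a central point must have many vertices. Abdi, Cornuéjols, Dadush, and Dalirrooyfard [1] used this principle to bound the size of cube-ideal sets.

**Proof.** Call the $n$ members of size $r$ in Theorem 2.2 *short*. Each element lies in exactly $r$ short members.

(1) There are $t\ge n/(3r^2)$ pairwise disjoint short members $D_1,\dots,D_t$ whose union contains no other short member.

To prove (1), define a graph $\Gamma$ on the short members. First join every two that intersect. Next, for each short member $C$, fix an element $a(C)\in C$. For each short member $C'\ne C$ containing $a(C)$, fix an element $a(C,C')\in C-C'$, and join $C'$ to every short member other than $C$ that contains $a(C,C')$.

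The graph $\Gamma$ has at most $n\binom r2+n(r-1)^2$ edges, so its average degree is at most $3r^2-1$. By Turán's theorem it has a stable set $\{D_1,\dots,D_t\}$ with $t\ge n/(3r^2)$. These members are pairwise disjoint. Suppose that another short member $C$ lies in their union. Then $a(C)\in D_i$ for some $i$, and $a(C,D_i)\in D_j$ for some $j\ne i$. So $D_i$ and $D_j$ are adjacent in $\Gamma$, a contradiction. This proves (1).

Let $U=D_1\cup\dots\cup D_t$, and let $\mathcal M'$ be the minor on $U$ consisting of the members contained in $U$. Since $r\ge2$, the short members are not all pairwise disjoint. So by (1), $U$ is not the whole ground set, and $\mathcal M'$ is ideal. A *transversal* is a subset of $U$ with exactly one element in each $D_i$.

(2) For each transversal $T$ there is a transversal $K\in b(\mathcal M')$ with $|K\cap T|\ge 2t/(r+1)$.

Put $x=(\chi^U+\chi^T)/(r+1)$. Then $x(D_i)=1$ for all $i$. By (1), every other member of $\mathcal M'$ has at least $r+1$ elements. So $x\in Q(\mathcal M')$. As $\mathcal M'$ is ideal, $x\ge\sum_K\lambda_K\chi^K$ for some convex combination of minimal covers $K$ with all $\lambda_K>0$. Every cover has at least $t$ elements, and $x(U)=t$. Hence $x=\sum_K\lambda_K\chi^K$, and each $K$ in the sum is a transversal. Since $x(T)=2t/(r+1)$, one of these covers satisfies (2).

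Now choose the transversal $T$ uniformly at random. For a fixed transversal $K$, the variable $|K\cap T|$ is binomial with mean $\mu=t/r$. Since $r\ge2$, we have $2t/(r+1)\ge\frac43\mu$. Chernoff's inequality gives
$$\Pr\Big[\,|K\cap T|\ge\tfrac43\mu\Big]\le e^{-\mu/27}.$$
By (2) and the union bound, $|b(\mathcal M')|\ge e^{t/(27r)}$. The theorem follows from (1) and $|b(\mathcal M)|\ge|b(\mathcal M')|$. ∎

**Proof of Theorem 1.4.** Put $S=|\mathcal M|+|b(\mathcal M)|$. The statement is unchanged when $\mathcal M$ is replaced by its blocker. So by Lemma 3.1 we may assume that $r\le\log S$. Theorem 4.1 then gives $n\le81r^3\ln S\le(3\log S)^4$. ∎

Deltas must be excluded, since a delta on $n$ elements has just $n$ members and $n$ minimal covers.

**Corollary 4.2** *Every mni minor of $A$ other than a delta has at most $81\log^4N$ elements, and every mni minor of $A$ has covering number at most $58\log^3N$. In particular, $A$ is ideal if and only if it has no deficient test weight of order at most $58\log^3N$.*

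**Proof.** The first bound follows from Theorem 1.4. For the second, deltas have covering number two, so consider another mni minor, with $n'$ elements and with $r,s,d$ as in Theorem 2.2. By Lemma 3.1, either $s\le\log N$ or $r\le\log N$. In the latter case, Theorem 4.1 and $d<r$ give
$$s=\frac{n'+d}{r}<81r^2\ln N+1\le58\log^3N.$$
The last assertion now follows from Theorem 2.1. ∎

## 5 Cones

We use three known results.

- A rational polyhedron is box-TDI if and only if the affine hull of each face can be defined by a system of equations with a totally unimodular matrix. Moreover, recognizing box-TDI polyhedra is in co-*NP* (Chervet, Grappe, and Robert [6]).
- Every TDI system that defines a box-TDI polyhedron is box-TDI (Cook [7]).
- Given a simple graph and a set of vertex pairs, it is co-*NP*-complete to decide whether every odd cycle contains both vertices of some pair (Ding, Feng, and Zang [11, Theorem 3.1]).

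We need the last result in a restricted form. Call a vertex *marked* if it belongs to one of the given pairs.

**Lemma 5.1** *The odd cycle problem above remains co-NP-complete when the pairs are disjoint, each marked vertex has degree two, and no two marked vertices are adjacent.*

**Proof.** Replace each edge $e$ of the given graph by a path $P_e$ of odd length. For each original pair $\{a,a'\}$, each edge $e$ at $a$, and each edge $e'$ at $a'$, create a new pair consisting of an internal vertex of $P_e$ and an internal vertex of $P_{e'}$. Paths of polynomial length allow all these vertices to be distinct and pairwise nonadjacent. Discard the original pairs.

The cycles of the two graphs correspond, with the same parity. A cycle of the original graph contains an original pair if and only if its subdivision contains a new pair. ∎

**Proof of Theorem 1.5.** The problem is in co-*NP*, as noted above. Let $G=(V,E)$, with its pairs, be an instance as in Lemma 5.1. Introduce a variable for each vertex and each edge, and let $Ax\ge\mathbf 0$ be the system
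$$
\begin{aligned}
\text{(a)}\quad & x_u\ge0 &&\text{for each unmarked vertex } u,\\
\text{(b)}\quad & x_u+x_v+x_e\ge0 &&\text{for each edge } e=uv,\\
\text{(c)}\quad & x_u+x_e\ge0 &&\text{for each edge } e=uv \text{ with } v \text{ marked},\\
\text{(d)}\quad & x_v+x_{v'}\ge0 &&\text{for each pair } \{v,v'\}.
\end{aligned}
$$
Let $P$ be the cone it defines.

(1) The system is TDI, the cone $P$ is pointed, and its extreme rays can be listed in polynomial time.

For each edge $e=uv$, replace $x_e$ by the variable $y_e=x_u+x_e$ if $v$ is marked, and by $y_e=x_u+x_v+x_e$ if neither end is marked. This change of variables is unimodular. The system becomes

- $x_u\ge0$ for each unmarked vertex $u$, and $y_e\ge0$ for each edge $e$;
- $x_v+y_e\ge0$ for each marked vertex $v$ and each edge $e$ at $v$;
- $x_v+x_{v'}\ge0$ for each pair $\{v,v'\}$.

It splits into single nonnegativity constraints and one block of six variables for each pair. The matrix of a block consists of four unit rows and the edge-vertex incidence matrix of a tree on six vertices. It is totally unimodular and has full column rank. So the new system is TDI, and its cone is a product of pointed cones of bounded size. The extreme rays of such a product are those of its factors. A unimodular change of variables preserves total dual integrality and maps extreme rays to extreme rays, so (1) holds.

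(2) If some odd cycle $D$ contains no pair, then $P$ is not box-TDI.

Put $\bar x_v=1/2$ for each unmarked vertex of $D$, and $\bar x_v=-1/2$ for each marked vertex of $D$. For each edge $e=uv$ of $D$, put $\bar x_e=-\bar x_u-\bar x_v$, which is $-1$ or $0$. Give all other coordinates the value $1$. Constraints (a)–(c) hold because no edge has two marked ends, and (d) holds because $D$ contains no pair. So $\bar x\in P$.

Consider the integral box that fixes every integral coordinate of $\bar x$ and imposes $-1\le x_v\le1$ for $v\in V(D)$. The constraints (b) for the edges of $D$ are tight at $\bar x$. Since $D$ is odd, they determine the remaining coordinates. So $\bar x$ is a fractional vertex of the intersection of $P$ with this box. A TDI system with integral right-hand side defines an integral polyhedron [12], so $Ax\ge\mathbf 0$ is not box-TDI. By (1) and Cook's theorem, neither is $P$. This proves (2).

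(3) If every odd cycle contains a pair, then $P$ is box-TDI.

Let $F$ be a face of $P$, and let $\bar x$ lie in its relative interior. The affine hull of $F$ is defined by the constraints that are tight at $\bar x$, written as equations. Call a marked vertex $v$ *active* if $\bar x_v<0$, and *inactive* otherwise. By (d), each pair contains an inactive vertex. So the subgraph $G'$ induced by the unmarked and the active vertices contains no pair, and is therefore bipartite.

Let $e=uv$ be an edge with $v$ marked. If $v$ is active, then (b) gives $\bar x_u+\bar x_e>0$, so (c) is not tight for $e$. If $v$ is inactive and (b) is tight for $e$, then (c) is also tight and $\bar x_v=0$. In this case replace the equation from (b) by $x_v=0$, which does not change the solution set. Let $M$ be the matrix of the resulting equations. Each column $x_e$ of $M$ has at most one 1.

Deleting from a $0$–$1$ matrix a row or column with at most one 1 does not affect whether it is totally unimodular. By such steps we can delete from $M$, in this order,

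- all columns $x_e$;
- all rows from (a) and (c), and all new rows $x_v=0$;
- the columns of the inactive vertices, each of which now occurs in at most one row, from (d);
- all rows from (d).

What remains is a submatrix of the edge-vertex incidence matrix of the bipartite graph $G'$. Hence $M$ is totally unimodular, and (3) follows from the theorem of Chervet, Grappe, and Robert.

The theorem follows from (1)–(3) and Lemma 5.1. ∎
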